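# Distorted Half-Sampling: Universal Error Bounds for the Expected Answer of a Sampled Query

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate query processing (AQP) relies on resampling to bound the errors of general queries. The usual justification is that resampled answers reproduce the distribution of the error. For joins and nested queries this can be false, and in general no method can estimate that distribution. We show that a valid confidence interval does not require estimating it.

Our method, *distorted half-sampling*, returns two fixed weighted averages of the sorted answers on half-samples. Take any query with a finite fourth moment on independently sampled units. At every sample size, the interval covers the expected half-sample answer with the prescribed probability, once it is widened by two terms. One is an arbitrarily small multiple of the observed spread. The other is the query's sensitivity to deletions times a large constant, which depends on neither the query nor the data. No smoothness, limit law or rate of convergence is assumed. For single-table sums with small sampling rates and individually negligible rows, the 95% interval is asymptotically only 1% wider than the central limit interval.

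For sums over joins of boundedly many sampled tables, with rates at most 1/2 and sufficiently low skew, the interval covers the exact answer and needs no sensitivity term. Its width is of the order of the true standard error, and one rewritten SQL query computes it.

## 1 Introduction

Park, Mozafari, Sorenson and Wang [1] proposed *universal* AQP, in which a middleware obtains approximate answers and error bounds purely by rewriting SQL. Their system, VerdictDB, attaches a subsample id to each row and rescales the spread of the subsample answers. This makes error estimation independent of the database engine. We ask whether its correctness can also be made independent of the query.

**Challenges** — First, there is no single correct rescaling. The error of a join has components that shrink at different rates, and their proportions depend on the data. Second, the error need not be normal, even when every row is negligible. Third, the error distribution cannot in general be estimated uniformly consistently [2, 3]. A universal method therefore cannot rest on the consistency of a resampling distribution.

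**Design Criteria** — We want one formula that treats the query as a black box. Its guarantee should be uniform over queries, databases and sampling rates. It should also lose almost nothing where the central limit theorem (CLT) already works.

**Our Approach** — We use the one fact that always holds: the mean of the half-sample answers is unbiased for their expectation. When deletions have little effect, we replace the sample by a Gaussian vector of high dimension. We then cut Gaussian space into thin needles, *on each of which the estimate is still unbiased*. On a needle the problem is one-dimensional, so the ordinary normal quantile applies, however complicated the query is. A separate inequality shows that rare, large answers cannot stay hidden from the observed sample.

**Contributions** —

1. We prove a finite-sample confidence bound for the expected half-sample value of any function of independent variables with a finite fourth moment (Theorem 1). Its only unobserved quantity is a deletion sensitivity. The closest general result we know [4] also needs small second differences, and has Bernstein constants.
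2. We show that when the half-sample distribution approaches a normal law with bounded fourth moment, the constant at 95% is 1.979, against 1.960 for the CLT (Theorem 2).
3. Under bounded kurtosis and small sensitivity, a number of subsample ids independent of the data size suffices (Theorem 3). This gives a one-query interval for the exact answer of low-skew join sums, including ones with non-normal errors (Theorem 4).

Section 2 sets up the model, Section 3 presents the interval, and Section 4 treats joins and nested queries. Section 5 discusses earlier work. The proofs are in Appendix A.

## 2 Overview

### 2.1 Samples

A *sample* is a vector $X=(X_1,\dots,X_N)$ of independent variables, one per *unit*. They need not be identically distributed. The symbol $\bot$ means that a unit is absent.

In a uniform or Bernoulli-stratified sample, a unit is a row, and $X_i$ is that row with probability $\pi_i$ and $\bot$ otherwise. In a hashed sample with a fully random hash function, a unit is a key together with all its rows. Independent observations in statistics also fit the model.

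We write $x\setminus A$ for $x$ with the coordinates in $A$ set to $\bot$. The *half-sample* $Y$ is obtained from $X$ by deleting each unit independently with probability 1/2. The symbols $E_*$ and $P_*$ denote expectation and probability given $X$.

### 2.2 Supported Queries

A *query* is any measurable real function $Q$ with $E\,Q(Y)^4<\infty$. Any scaling by sampling probabilities is part of $Q$. Our target is
$$\mu=E\,Q(Y).$$
This is the exact answer when $Q$ is an unbiased rewrite. Put $\sigma_r=\|Q(Y)-\mu\|_r$. The sample determines
$$m=E_*Q(Y),\qquad M=\big(E_*(Q(Y)-m)^4\big)^{1/4},\qquad \bar F(x)=P_*(Q(Y)>x).$$

**Definition 1 (Sensitivity).** The sensitivity of $Q$ is $c=\|\ell(Y)\|_4$, where
$$\ell(y)=\max_{A\subseteq[N]}e^{-|A|/20}\,|Q(y)-Q(y\setminus A)|.$$

If deleting one unit never changes $Q$ by more than $c_0$, then $c\le 8c_0$. Since $c$ is an average, it can be far smaller than this worst case. The exponential discount is borrowed from smooth sensitivity [5].

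## 3 Distorted Half-Sampling: Principle

### 3.1 Why Rescaling Fails

VerdictDB divides a two-table join into a $\sqrt b\times\sqrt b$ grid of subsamples and rescales by their numbers of joined rows [1, Section 5.1]. Suppose all rows share one join key and the query averages a column of the first table. Each cell sees a fraction $1/\sqrt b$ of that table's sample, so its variance is about $\sqrt b$ times that of the full estimate. The rule divides this variance by $b$. The reported error is therefore too small by a factor of about $b^{1/4}$.

### 3.2 The Interval

Let $\Phi$ be the standard normal distribution function and $Z$ a standard normal variable. Fix $z>0$ and put $\alpha_0=2\Phi(-z)$.

**Core Idea** — In a Gaussian model, moving the sample by a distance $r$ changes $\Phi^{-1}(\bar F(x))$ by at most $r$. On a needle, the observed sample lies within $z$ of the center with probability at least $1-\alpha_0$. Its distance to a fresh sample on that needle is then stochastically at most $|Z+z|$. We therefore shift the observed distribution by this random amount and take its mean.

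**Definition 2 (Distorted means).** For $t\in[0,1]$, let
$$D^\pm(t)=E\,\Phi\big(\Phi^{-1}(t)\pm|Z+z|\big).$$
Let $U$ and $L$ be the means of the laws with survival functions $D^+(\bar F)$ and $D^-(\bar F)$, respectively.

Both functions are continuous and increasing, and fix 0 and 1. They satisfy $D^-(t)=1-D^+(1-t)$ and $D^-(t)\le t\le D^+(t)$. Hence $L\le m\le U$.

**Theorem 1.** *Let $\alpha_0<\alpha<1$ and $\varepsilon>0$. There are constants $C,\delta>0$, depending only on $(z,\alpha,\varepsilon)$, such that for every $N$, every sample distribution and every query,*
$$P\big(L-\varepsilon M-Cc\ \le\ \mu\ \le\ U+\varepsilon M+Cc\big)\ \ge\ 1-\alpha .$$
*If $c\le\delta\sigma_1$, the same holds without the terms $Cc$.*

Given an upper bound on $c$, this is a finite-sample confidence interval. Without one, $[L-\varepsilon M,\,U+\varepsilon M]$ is eventually valid along every sequence with $c/\sigma_1\to0$.

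The sensitivity term cannot be removed in general. If a sum has one nonzero row and that row is rarely sampled, then usually $L=U=M=0$, although $\mu\ne0$.

The constants $C$ and $1/\delta$ produced by our proof are very large, and we do not evaluate them.

### 3.3 Width

**Theorem 2.**

*(a) Always $\max(U-m,\ m-L)\le C_zM$, where $C_z$ depends only on $z$.*

*(b) Consider a sequence of queries, observed samples and scales $s>0$. Suppose that $M/s$ is bounded and that the conditional law of $(Q(Y)-m)/s$ tends to $N(0,1)$. Then $(U-m)/s$ and $(m-L)/s$ both tend to $E|Z+z|$.*

For $z=1.96$ we have $\alpha_0<0.05$ and $E|Z+z|\approx1.9789$.

Consider a single-table sum of values $w_i$, and let $Q(Y)$ add $2w_i/\pi_i$ over the rows present. Then $m$ is the Horvitz–Thompson estimate. The conditional variance is $s^2=\sum_{\text{sampled}}w_i^2/\pi_i^2$, the textbook variance estimate without the finite-population correction. Also $M\le3^{1/4}s$. If $\max_i|w_i|/\pi_i=o(s)$ and $\varepsilon=1/2000$, the 95% interval of Theorem 1 eventually has half-width below $1.98s$.

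The loss is also small for skewed queries. Consider the Gaussian model in which the sample is a standard normal $W$ and the half-sample answer is $\psi(W+Z)$, with $\psi$ bounded and strictly increasing. Dropping the absolute value in Definition 2 gives the endpoints $E_*\psi(W\pm z+\sqrt2Z)$. These cover $\mu=E\psi(\sqrt2Z)$ exactly when $|W|\le z$. So for every such $\psi$, the only slack is the absolute value, which takes effect with probability $\Phi(-z)$.

## 4 Distorted Half-Sampling: Advanced

### 4.1 Variational Tables

Theorem 1 uses all half-samples. As in [1], a middleware can work with a single id per unit instead.

Let $b=2^a$, and give each unit an independent uniform id $\mathrm{sid}_i\in\mathbb F_2^a$. For each nonzero $r\in\mathbb F_2^a$, let $Y^r$ keep the units with $\langle r,\mathrm{sid}_i\rangle=0$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. Hence, given $X$, the $Y^r$ are pairwise independent half-samples.

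Define $\hat L,\hat U,\hat M$ from the empirical law of the answers $Q(Y^r)$. If these answers are sorted as $q_1\ge\dots\ge q_{b-1}$, then
$$\hat U=\sum_j q_j\Big[D^+\Big(\frac j{b-1}\Big)-D^+\Big(\frac{j-1}{b-1}\Big)\Big],$$
and $\hat L$ is the same sum with $D^-$. Put $\hat I=[\hat L-\varepsilon\hat M,\ \hat U+\varepsilon\hat M]$.

**Theorem 3.** *Let $\alpha_0<\alpha<1$, $\varepsilon>0$ and $\Lambda\ge1$. There are $\delta,b_0>0$, depending only on $(z,\alpha,\varepsilon,\Lambda)$, such that $P(\mu\in\hat I)\ge1-\alpha$ whenever $\sigma_4\le\Lambda\sigma_2$, $c\le\delta\sigma_2$ and $b\ge b_0$. The expected width of $\hat I$ is at most $4(C_z+\varepsilon)\sigma_4$.*

### 4.2 Joins

Consider a sum over a join with arbitrary predicates. Each output tuple $t$ has a real weight $w_t$ and depends on a set $A_t$ of at most $k$ units. Unsampled tables contribute no units. Self-joins and cyclic joins are allowed.

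Let $x_i$ and $y_i$ indicate whether unit $i$ is present in $X$ and $Y$. Put
$$Q(Y)=\sum_tw_t\prod_{i\in A_t}\frac{2y_i}{\pi_i},\qquad\text{so that}\qquad m=\sum_tw_t\prod_{i\in A_t}\frac{x_i}{\pi_i}.$$
Here $\mu=\sum_tw_t$ is the exact answer.

Let $\partial_B$ be the mixed partial derivative in the coordinates $B$. Thus $\partial_Bm$ is what the tuples involving all of $B$ contribute to $m$ when $B$ is sampled. Assume $\operatorname{Var}m>0$, and define the *skew*
$$\tau=\max_{B\ne\emptyset}\frac{E(\partial_Bm)^2}{\operatorname{Var}m}.$$

**Theorem 4.** *Let $\alpha_0<\alpha<1$, $\varepsilon>0$ and $k\ge1$. There are $\tau_0,b_0>0$, depending only on $(z,\alpha,\varepsilon,k)$, with the following property. If $0<\pi_i\le1/2$ for all $i$, $\tau\le\tau_0$ and $b\ge b_0$, then $\hat I$ contains the exact answer with probability at least $1-\alpha$. Its expected width is at most $5(C_z+\varepsilon)\,18^{k/2}\sqrt{\operatorname{Var}m}$.*

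Low skew does not imply normality. Take two tables of $n$ values $\pm1$, each summing to zero, and sum the products over all pairs. At rate $\pi$ with $n\pi\to\infty$, the skew is $O(1/(n\pi))$. Yet the standardized error tends to a product of two independent normals.

**Efficient Approach** — The indicator of $\langle r,v\rangle=0$ is $(1+(-1)^{\langle r,v\rangle})/2$. Expanding the products gives
$$Q(Y^r)=\sum_v(-1)^{\langle r,v\rangle}H(v),\qquad H(v)=\sum_{t\text{ sampled}}\ \sum_{\substack{B\subseteq A_t\\ \bigoplus_{i\in B}\mathrm{sid}_i=v}}\frac{w_t}{\prod_{i\in A_t}\pi_i}.$$
So the database joins the samples once, emits at most $2^k$ rows per output tuple, and groups them by an XOR of ids. For two tables:

```sql
select case j when 0 then 0 when 1 then o.sid
              when 2 then p.sid else o.sid ^ p.sid end as v,
       sum(price / (o.prob * p.prob)) as H
from orders_v o join products_v p on o.pid = p.pid
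     cross join (values (0),(1),(2),(3)) as copies(j)
group by 1;
```

The middleware receives at most $b$ numbers. One Walsh–Hadamard transform and one sort then give $\hat I$ in $O(b\log b)$ operations, with the weights tabulated in advance.

### 4.3 Nested Queries

Two kinds of nested query already have the form treated in Section 4.2. The first is a polynomial in inner sums, which expands into a self-join. The second is a sum of arbitrary per-key subqueries under a hashed sample on that key.

Theorem 1 goes further. Suppose an inner query computes group sums of values in $[-1,1]$ from a uniform sample at rate $\pi$. Suppose the outer query is 1-Lipschitz for the $\ell_1$ norm, such as a maximum, a top-ten total, or a total excess over a threshold. Then $c\le16/\pi$, for any number of groups and any pattern of ties.

For these queries $\mu$ can differ from the exact answer, and we do not bound that bias. By Jensen's inequality, the upper endpoint remains valid for the exact answer if the outer query is convex. The lower endpoint does if it is concave.

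## 5 Related Work

**Resampling** — Half-sampling goes back to McCarthy [6] and Hartigan [7]. The table in Section 4.1 is a randomized Hadamard design in the style of [6], and combining hashed ids before a fast transform is also used in [8]. Classical subsampling needs a limit law and a known rate [9].

Austern and Syrgkanis [2] analyze the bootstrap without normality, under bounds on three derivatives. They prove that the error distribution is not always estimable, and give conservative intervals that use further information about the problem. The HulC [10] needs no rate, but requires control of the median bias. Our target is the mean, which is what AQP rewrites preserve.

**Empirical Concentration** — Maurer and Pontil [4] prove an empirical Bernstein inequality for functions of $n$ i.i.d. variables. Its remainder includes $n$ times the largest mixed second difference. This makes it uninformative even for the maximum of two sums. Finite-sample bounds that approach the Gaussian quantile are known for sample means [11, 12]. We know of no earlier bound that comes close to that quantile and is valid for arbitrary functions under a sensitivity bound alone.

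**Joins and Crossed Data** — Nirkhiwale et al. [13] give variance formulas for joins of samples. Menzel [3] treats non-Gaussian limits for means under multiway clustering. Le Minh [14] gives uniform Gaussian inference for exchangeable arrays under a contraction condition, and otherwise a conservative test that can have low power under degeneracy. These works use the algebraic form of the statistic.

**Techniques** — Our tools have the following sources.

- The distortion with a constant shift is Wang's transform [15].
- Inequality (1) below is familiar from randomized smoothing [16].
- The needle decomposition is due to Payne and Weinberger [17].
- The invariance principle is from [18, 19], and averaging out influential coordinates follows [20].
- Lemma 4 is a restricted form of Borell's reverse hypercontractivity; see [21], and [22] for restricted forward hypercontractivity.
- Inequality (4) and its proof follow Keevash, Lifshitz, Long and Minzer [23].

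## 6 Conclusion

Unbiasedness and small sensitivity suffice for a confidence interval, even when the error distribution cannot be learned. One formula works for every such query, and on ordinary sums it asymptotically costs about 1% in width.

**Future Work** — Our constants are too large to certify practical sample sizes, and we have run no experiments. Practical constants, and bias bounds for nonlinear nested queries, remain open.

## A Proofs

Lemmas 1–3 give coverage up to a small multiple of the unobserved scale $\sigma:=\sigma_{12/11}$. Lemmas 4 and 5 bound that scale in terms of $M$ and $c$.

Call a random vector $u\in[0,1]^J$ *$\eta$-calibrated* if
$$P\Big(\sum_jD^-(u_j)-\eta\ \le\ E\sum_ju_j\ \le\ \sum_jD^+(u_j)+\eta\Big)\ge1-\alpha_0-\eta .$$

### A.1 The Gaussian Case

**Lemma 1.** *Let $W,Z'$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $u_j(x)=E\,g_j(x+Z')$, where $g_1,\dots,g_J:\mathbb R^d\to[0,1]$ are measurable. Then $u(W)$ is 0-calibrated.*

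*Proof.* The Neyman–Pearson lemma, applied to $g_j$ and $1-g_j$, gives
$$\Phi\big(\Phi^{-1}(u_j(x))-|x-x'|\big)\le u_j(x')\le\Phi\big(\Phi^{-1}(u_j(x))+|x-x'|\big).\tag{1}$$

Let $\gamma$ be the law of $W$. Fix $\eta\in(0,1)$ and a ball of measure at least $1-\eta$. Let $\bar u$ be the mean of $\sum_ju_j$ conditional on this ball, so that $|\bar u-E\sum_ju_j(W)|\le J\eta$. Call a convex body *balanced* if $\sum_ju_j-\bar u$ has $\gamma$-integral zero on it. The ball is balanced.

*Cutting into needles.* Take a balanced body and a two-dimensional subspace. For each unit vector $\theta$ in the subspace, cut the body by the hyperplane normal to $\theta$ that halves the area of its projection onto the subspace. The integral over the positive side is continuous in $\theta$, and changes sign when $\theta$ is reversed. So some cut leaves both pieces balanced.

Repeating this makes all projected areas as small as we wish. A planar convex set of area $A$ has width at most $\sqrt{2A}$ in some direction, so each piece has a thin direction. Continue within each piece, using a subspace orthogonal to the thin directions already found.

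This partitions the ball into finitely many balanced convex cells, each of width at most $\eta/\sqrt d$ in $d-1$ orthonormal directions. If $e$ is the remaining unit direction of a cell, then any two of its points satisfy
$$|x-x'|\le|\langle x-x',e\rangle|+\eta.$$

*One needle.* Condition $\gamma$ on a cell. Marginals of log-concave functions are log-concave [24], so the density of $\langle x,e\rangle$ is $e^{-t^2/2}$ times a log-concave function. By Caffarelli's contraction theorem [25], such a law is the law of $\Psi(Z)$ for some 1-Lipschitz map $\Psi$.

Draw independent points $x,x'$ from the cell, with $\langle x,e\rangle=\Psi(\zeta)$ and $\langle x',e\rangle=\Psi(Z)$ for independent standard normals $\zeta,Z$. Then $|x-x'|\le|Z-\zeta|+\eta$.

With probability $1-\alpha_0$ we have $|\zeta|\le z$. For each such $\zeta$, the variable $|Z-\zeta|$ is stochastically at most $|Z+z|$. Average (1) over $x'$ and sum over $j$. Since the cell is balanced and $\Phi$ is 1-Lipschitz,
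$$\sum_jD^-(u_j(x))-J\eta\le\bar u\le\sum_jD^+(u_j(x))+J\eta .$$
Summing over cells, this holds on a set of measure at least $(1-\eta)(1-\alpha_0)$. Let $\eta\to0$. ∎

### A.2 Transfer to Samples

The influence of coordinate $i$ on a function $f$ is $\mathrm{Inf}_i(f)=E\operatorname{Var}_if$. We write $\mathcal W_1$ for the Wasserstein distance based on the $\ell_1$ norm.

We use the invariance principle in the following form ([18]; [19, Section 3]). It follows from the bounded-degree statement by truncation.

> Fix $J,K$ and $\rho\in(0,1)$. There is $\tau_1>0$ with the following property. Take independent finite-valued variables whose atoms have mass at least $1/(2K)$, and an orthonormal family of mean-zero functions of each. Let $P_1,\dots,P_J$ be multilinear polynomials in these families, with at most one factor per variable in each monomial. Suppose each has $L^2$ norm at most 1, all influences at most $\tau_1$, and squared norm at most $(1-\rho)^{2d}$ above each degree $d$. Then replacing the orthonormal functions by independent standard normals moves the law of $(P_j)_j$ by at most $\rho$ in $\mathcal W_1$.

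**Lemma 2.** *For all $J$ and $\eta>0$ there is $\delta>0$ such that the following holds. If $f_1,\dots,f_J$ take values in $[0,1]$ and $E\max_i|f_j(Y)-f_j(Y\setminus\{i\})|\le\delta$ for each $j$, then $u=(E_*f_j(Y))_j$ is $\eta$-calibrated.*

*Proof. Step 1: a finite alphabet.* Suppose $X$ is uniform on $[K]^N$, with $K\ge2$. We claim that there is $\tau_2=\tau_2(J,K,\eta)>0$ such that $u$ is $\eta$-calibrated whenever all $\mathrm{Inf}_i(u_j)\le\tau_2$. Since $D^\pm$ are uniformly continuous, it suffices to make $u$ arbitrarily close in $\mathcal W_1$ to a vector covered by Lemma 1.

Let $1,\phi_1,\dots,\phi_{K-1}$ be an orthonormal basis on $[K]$. For $a<K$, put $\psi_a=\sqrt2\phi_a$ on $[K]$ and $\psi_a(\bot)=0$. Put $\psi_K=1$ on $[K]$ and $\psi_K(\bot)=-1$. Then $1,\psi_1,\dots,\psi_K$ is an orthonormal basis for functions of $Y_i$, and
$$E_*\psi_a(Y_i)=\phi_a(X_i)/\sqrt2\quad(a<K),\qquad E_*\psi_K(Y_i)=0.$$

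For a multilinear polynomial $P$, put $P^\flat(v)=P(v/\sqrt2,0)$, where the zero fills the variables of index $K$. Let $W,Z',Z''$ be independent standard Gaussian arrays. Then $W'=((W+Z')/\sqrt2,\ Z'')$ is also standard Gaussian, and
$$E_*P(\psi(Y))=P^\flat(\phi(X)),\qquad E[P(W')\mid W]=P^\flat(W).\tag{2}$$

Fix a small $\rho$, and let $\tau_1$ be given by the invariance principle. Expand each $f_j$ in the $\psi$ basis and modify it twice.

First, multiply its degree-$d$ part by $(1-\rho)^d$. By (2), this changes $u_j$ in $L^2$ by at most $\sup_d\rho d\,2^{-d/2}\le2\rho$. The influences of the new function sum to at most $\sup_dd(1-\rho)^{2d}\le1/\rho$.

Second, average out every coordinate whose influence on one of these new functions exceeds $\tau_1$. There are at most $J/(\rho\tau_1)$ such coordinates. Call the resulting polynomials $P_j$.

Both operations are averages, so $P_j(\psi(Y))\in[0,1]$. Moreover,
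$$\|P_j^\flat(\phi(X))-u_j\|_2\le2\rho+\sqrt{J\tau_2/(\rho\tau_1)}.$$

The invariance principle applies to both $(P_j)$ and $(P_j^\flat)$. Applied to $(P_j)$, it gives $E\sum_j\operatorname{dist}(P_j(W'),[0,1])\le\rho$. Clip $P_j(W')$ to $[0,1]$, and let $\tilde u_j$ be the conditional expectation of the result given $W$. Then $\tilde u$ has the form required by Lemma 1, and (2) gives $E\sum_j|\tilde u_j-P_j^\flat(W)|\le\rho$.

Applying the invariance principle to $(P_j^\flat)$ now yields
$$\mathcal W_1(u,\tilde u)\le2\rho+J\Big(2\rho+\sqrt{J\tau_2/(\rho\tau_1)}\Big).$$
Choosing $\rho$ and then $\tau_2$ small proves the claim.

*Step 2: a general sample.* Draw a pool $\mathcal P$ of $K$ independent copies of each $X_i$, and obtain $X_i$ by choosing one of its copies uniformly. Given $\mathcal P$, the chosen indices are uniform on $[K]^N$, as in Step 1.

Conditioning on $\mathcal P$ replaces the Hoeffding component of $u_j$ on a set $A$ by an average of $K^{|A|}$ orthogonal copies. Hence $\operatorname{Var}E[u_j\mid\mathcal P]\le1/K$. Choose $K=K(J,\eta)$ so that $E[\sum_ju_j\mid\mathcal P]$ is within $\eta/2$ of $E\sum_ju_j$, except with probability $\eta/4$.

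Fix $j$ and put $d_i=E_*[f_j(Y)-f_j(Y\setminus\{i\})]$. Since $u_j-d_i$ does not depend on $X_i$,
$$\mathrm{Inf}_i(u_j\mid\mathcal P)\le E[d_i^2\mid\mathcal P].$$
Also $d_i=E_*[f_j(Y)\xi_i]$, where $\xi_i=1$ if unit $i$ is kept and $\xi_i=-1$ otherwise. Bessel's inequality gives $\sum_id_i^2\le1$. Therefore
$$E\sum_i\mathrm{Inf}_i(u_j\mid\mathcal P)^{3/2}\le E\sum_i|d_i|^3\le E\max_i|d_i|\le\delta .$$
For small $\delta$, all conditional influences are thus at most $\tau_2(J,K,\eta/2)$, except with probability $\eta/4$. Apply Step 1 conditionally on $\mathcal P$ and add the errors. ∎

**Lemma 3.** *For each $\eta\in(0,1)$ there is $\delta>0$ such that $c\le\delta\sigma$ implies*
$$P(L-\eta\sigma\le\mu\le U+\eta\sigma)\ge1-\alpha_0-\eta.$$

*Proof.* The case $\sigma=0$ is trivial, so normalize $\mu=0$ and $\sigma=1$. Choose $T$ with $T^{-1/11}\le\eta^2/6$. Then $E(|Q|-T)_+\le\eta^2/6$. Hence $R=E_*(|Q|-T)_+$ is at most $\eta/3$, except with probability $\eta/2$.

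Choose $J$ so that $\Delta=2T/J\le\eta/3$. For $0\le j<J$, put
$$t_j=-T+j\Delta,\qquad f_j=\min\{1,(Q-t_j)_+/\Delta\}.$$
Then $Q_T=-T+\Delta\sum_jf_j$ is $Q$ clipped to $[-T,T]$, and $|EQ_T|\le\eta/6$. One deletion changes $f_j$ by at most $e^{1/20}\ell/\Delta$. So for small $\delta$, Lemma 2 shows that $u=(E_*f_j)_j$ is $(\eta/6)$-calibrated.

We have $\bar F(t_j+\Delta)\le u_j\le\bar F(t_j)$. Write $U$ and $L$ as integrals of their survival functions. Compare with Riemann sums on $[-T,T]$, and use $D^-(t)\le t\le D^+(t)$ outside it. This gives
$$U\ge-T+\Delta\sum_jD^+(u_j)-\Delta-R,\qquad L\le-T+\Delta\sum_jD^-(u_j)+\Delta+R .$$
When the calibration event holds and $R\le\eta/3$,
$$U\ge EQ_T-\Delta\eta/6-\Delta-R\ge-\eta.$$
In the same way, $L\le\eta$. ∎

### A.3 Bounding the Scale from the Sample

We write $\|g\|_p=(Eg^p)^{1/p}$ also for nonzero $p<1$.

**Lemma 4.** *Let $g$ be bounded below by a positive constant, and suppose $g(y)\le e^{1/5}g(y\setminus\{i\})$ for all $y$ and $i$. Then*
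$$\|E_*g(Y)\|_{-1/8}\ge\|g(Y)\|_{3/8}.$$

*Proof.* First let $N=1$, and normalize $g(\bot)=1$. Put
$$V=g(X)^{3/8},\qquad G(v)=\Big(\frac{1+v^{8/3}}2\Big)^{-1/8}.$$
With $w=v^{8/3}$, the sign of $G''(v)$ is that of $3w/(1+w)-5/3$. So $G$ is concave where $w\le5/4$. This includes the range of $V$, because $e^{1/5}<5/4$. Jensen's inequality and the convexity of $v^{8/3}$ give
$$E(E_*g)^{-1/8}=E\,G(V)\le G(EV)\le\Big(\frac{1+EV}2\Big)^{-1/3}=\big(Eg(Y)^{3/8}\big)^{-1/3}.$$
This is the claim for $N=1$.

For larger $N$, write $X=(X',X_N)$ and $Y=(Y',Y_N)$. The function $g_1(y')=\|g(y',Y_N)\|_{3/8}$ satisfies the same hypotheses. For fixed $X'$, the reverse Minkowski inequality and the case $N=1$ give
$$\|E_*g(Y)\|_{L^{-1/8}(X_N)}\ge E[g_1(Y')\mid X'].$$
Take the $L^{-1/8}$ norm in $X'$ and apply induction. ∎

**Lemma 5.** *For each $\beta\in(0,1)$ there is $K_\beta$ such that every query satisfies*
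$$P\big(\sigma\le K_\beta(M+c)\big)\ge1-\beta.$$

*Proof.* Normalize $\mu=0$. If $c=0$, then $Q(Y)$ is almost surely constant, so assume $c>0$. Let $q$ be the positive part $Q_+$ or the negative part $Q_-$, and define
$$h(y)=\min_Ae^{|A|/20}\big(q(y\setminus A)+c\big).$$
Then $c\le h\le q+c$ and $h(y)\le e^{1/20}h(y\setminus\{i\})$.

For any $A$, put $t=e^{|A|/20}\ge1$. Writing $q$ and $\ell$ for their values at $y$,
$$t\big(q(y\setminus A)+c\big)\ge(q-t\ell)_++tc\ge q\min(1,c/\ell).$$
Thus $q\le h\max(1,\ell/c)$. Since $11/12=2/3+1/4$, Hölder's inequality gives $\|q\|_{12/11}\le2\|h\|_{3/2}$.

Write $\|f\|_*=(E_*f^4)^{1/4}$. Lemma 4, applied to $h^4$, says that
$$E\|h\|_*^{-1/2}\le\|h\|_{3/2}^{-1/2}.$$
Put $K_0=2(3/\beta)^2$. By Markov's inequality, with probability at least $1-\beta$ the following all hold:
$$\|Q_\pm\|_{12/11}\le K_0\big(\|Q_\pm\|_*+c\big),\qquad|m|\le3\sigma_1/\beta.\tag{3}$$

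If $m\ge0$ then $\|Q_-\|_*\le M$, and if $m\le0$ then $\|Q_+\|_*\le M$. Since $EQ_+=EQ_-=\sigma_1/2$, in either case (3) gives $\sigma_1\le2K_0(M+c)$. Using (3) again,
$$\sigma\le2K_0(M+|m|+c)\le2K_0(1+6K_0/\beta)(M+c).\qquad∎$$

### A.4 Proof of Theorem 1

Put $\beta=(\alpha-\alpha_0)/2$ and $\eta=\min\{\beta,\ \varepsilon/(2K_\beta)\}$. Take $\delta$ from Lemma 3, and decrease it so that $\delta\le1/(2K_\beta)$.

Suppose $c\le\delta\sigma$, which includes the case $c\le\delta\sigma_1$. The events of Lemmas 3 and 5 both hold with probability at least $1-\alpha$. On them $\sigma\le K_\beta M+\sigma/2$, so $\eta\sigma\le\varepsilon M$. Hence $\mu\in[L-\varepsilon M,\ U+\varepsilon M]$.

Suppose instead $c>\delta\sigma$. Then $E|m-\mu|\le\sigma<c/\delta$. With $C=1/(\alpha\delta)$, Markov's inequality gives $|m-\mu|\le Cc$ with probability at least $1-\alpha$. Since $L\le m\le U$, the theorem follows. ∎

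### A.5 Proof of Theorem 2

Let $Z'$ be a standard normal independent of $Z$. Then
$$D^+(\Phi(-x))=P(Z'+|Z+z|>x)\le2\Phi\big(-(x-z)/\sqrt2\big).$$
Comparing Gaussian tails gives $D^+(t)\le A_zt^{1/3}$ on $[0,1]$, for some constant $A_z$. Next,
$$U-m=\int_0^\infty D^+(\bar F(m+x))\,dx-\int_{-\infty}^0\big[1-D^+(\bar F(m+x))\big]\,dx .$$
By Markov's inequality, both integrands are at most $\min\{1,A_z(M/|x|)^{4/3}\}$. This proves (a) for $U$.

For (b), rescale by $s$ and apply dominated convergence. The limit is the mean of $Z'+|Z+z|$, which is $E|Z+z|$. Replacing $Q$ by $-Q$ gives both statements for $L$. ∎

### A.6 Proof of Theorem 3

The proof of Theorem 2(a) applies to the empirical law, and $E\hat M\le2\sigma_4$. This gives the bound on the width.

For coverage, the case $\sigma_2=0$ is trivial, so normalize $\mu=0$ and $\sigma_2=1$. Hölder's inequality gives $\Lambda^{-2}\le\sigma_1\le\sigma\le1$. Put $\beta=(\alpha-\alpha_0)/4$.

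*The spread.* Choose $T=T(\Lambda)$ so that the clipped query $Q_T$ satisfies $E|Q-Q_T|\le\Lambda^{-2}/4$. Then $E|Q_T-EQ_T|\ge\Lambda^{-2}/2$. Clipping does not increase $c$. Put $\kappa=1/(16K_\beta\Lambda^2)$. For small $\delta$, Lemma 5 gives $M(Q_T)\ge4\kappa$, except with probability $\beta$.

By pairwise independence, the first four empirical moments of $Q_T$ have conditional variances $O_T(1/b)$. So for large $b$ we have $\hat M(Q_T)\ge2\kappa$, except with a further probability $\beta$. Clipping is 1-Lipschitz, so $\hat M(Q_T)\le2\hat M(Q)$. Hence $\hat M\ge\kappa$ with probability at least $1-2\beta$.

*The endpoints.* The empirical survival function differs from $\bar F(x)$ in expected absolute value by at most
$$e_b(x)=\min\{(b-1)^{-1/2},\ 2\Lambda^4x^{-4}\}.$$
For $r\ge0$, the map $t\mapsto\Phi(\Phi^{-1}(t)+r)$ is concave, so $D^+$ is concave. Therefore
$$|D^\pm(t)-D^\pm(t')|\le D^+(|t-t'|)\le A_z|t-t'|^{1/3}.$$
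It follows that $E|\hat U-U|$ and $E|\hat L-L|$ are at most $A_z\int e_b^{1/3}$, which tends to 0 as $b\to\infty$. For large $b$, both differences are at most $\varepsilon\kappa/2$, except with probability $\beta$.

Finally, apply Lemma 3 with $\eta=\min\{\beta,\varepsilon\kappa/2\}$, decreasing $\delta$ as needed. The total failure probability is at most $\alpha_0+4\beta=\alpha$. ∎

### A.7 Proof of Theorem 4

We verify the hypotheses of Theorem 3. Put $p_i=\pi_i/2$, $\nu_i=p_i(1-p_i)$ and $\chi_i=(y_i-p_i)/\sqrt{\nu_i}$. For these symbols and for $y$, a set subscript denotes a product over the set.

*A fourth-moment bound.* Let $f=\sum_Aa_A\chi_A$ have degree at most $k$. Put
$$V_B=\sum_{A\supseteq B}a_A^2=\nu_BE(\partial_Bf)^2.$$
We have $E\chi_i^4\le1/\nu_i$ and $|E\chi_i^3|\le\nu_i^{-1/2}$. So for real $g,h$ and a uniform sign $\xi$,
$$E(g+\chi_ih)^4\le g^4+8g^2h^2+3h^4/\nu_i\le E(g+\sqrt2\,\xi h)^4+3h^4/\nu_i.$$
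Apply this in each coordinate in turn. Then use Bonami's inequality, which states that $EP^4\le9^d(EP^2)^2$ for a polynomial $P$ of degree $d$ in uniform signs. The result is
$$Ef^4\le\sum_B3^{|B|}36^{k-|B|}\frac{V_B^2}{\nu_B}\le36^k\sum_Bp_B\big(E(\partial_Bf)^2\big)^2.\tag{4}$$

*Comparing $Q$ with $m$.* The expansion of $Q$ in the variables $y_i/p_i-1$ has the same coefficients as the expansion of $m$ in the variables $x_i/\pi_i-1$. The variances of these variables have ratio $(2-\pi_i)/(1-\pi_i)\in[2,3]$. Hence
$$\operatorname{Var}m\le\sigma_2^2\le3^k\operatorname{Var}m,\qquad E(\partial_BQ)^2\le4^kE(\partial_Bm)^2\le4^k\tau\sigma_2^2\quad(B\neq\emptyset).$$
For $f=Q-\mu$ we have $\sum_{B\ne\emptyset}V_B\le2^k\sigma_2^2$. Since $p_i\le\frac43\nu_i$,
$$S:=\sum_{B\ne\emptyset}p_B\big(E(\partial_BQ)^2\big)^2\le11^k\tau\sigma_2^4.$$

*Kurtosis.* If $\tau\le11^{-k}$, then (4) gives
$$\sigma_4^4\le36^k(\sigma_2^4+S)\le2\cdot36^k\sigma_2^4.$$

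*Sensitivity.* Multilinearity gives
$$Q(y)-Q(y\setminus A)=\sum_{\emptyset\ne B\subseteq A}(-1)^{|B|+1}y_B\,\partial_BQ(y).$$
At most $(1+|A|)^k$ terms are nonzero. So $\ell\le R_k\max_{B\ne\emptyset}y_B|\partial_BQ|$, where $R_k=\max_{j\ge0}(1+j)^ke^{-j/20}$. The variables $y_B$ and $\partial_BQ$ are independent. Applying (4) to each $\partial_BQ$,
$$c^4\le R_k^4\sum_{B\ne\emptyset}p_BE(\partial_BQ)^4\le R_k^4\,72^kS\le R_k^4\,792^k\tau\sigma_2^4 .$$

For small $\tau_0$, Theorem 3 therefore applies with $\Lambda=2^{1/4}6^{k/2}$. The bound on the width follows from $\sigma_4\le2^{1/4}18^{k/2}\sqrt{\operatorname{Var}m}$. ∎
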